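# How Many Features Does Attention Need? Uniform Approximation at Every Dimension, Radius and Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many features are needed to approximate every entry of a softmax attention matrix. For logits bounded by $\beta$ and error $\epsilon$, the uniform convergence theorem for Performers uses about $d\,e^{2\beta}/\epsilon^2$ random features. We replace $e^{2\beta}/\epsilon^2$ by an explicit spectral quantity which is never larger and can be exponentially smaller. A lower bound shows that this quantity is optimal, up to logarithmic factors for $L$ tokens, among **all** low-rank approximations. Our mechanism, *Harmonics Exact And Random Tail* (HEART), is data-independent and evaluates each feature in polynomial time. For fixed $\beta$ and $d=\log^3(1/\epsilon)$, it uses $\epsilon^{-1+o(1)}$ features, while both the Performer bound and the polynomial method give $\epsilon^{-2+o(1)}$. For fixed $\epsilon$ and $\beta=ad$, we show that the Performer exponent is optimal exactly when $a\le a_c\approx0.313$, and we find the optimal exponent for larger $a$. The same argument determines the entrywise $\epsilon$-rank of every positive semidefinite $L\times L$ matrix within a factor $O(\log L)$.

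## 1 Introduction and related work

Linear attention replaces the attention matrix $\mathbf A=\exp(\mathbf Q\mathbf K^\top/\sqrt d)\in\mathbb R^{L\times L}$ by a matrix $\widehat{\mathbf A}$ of inner products of $m$-dimensional features. Its cost is proportional to $Lm$. Suppose that queries and keys have norm at most $R$, and put
$$\beta=R^2/\sqrt d,\qquad \delta=\epsilon e^{-\beta}.$$
Theorem 4 of Choromanski et al. (2021) shows that
$$m=\Theta\Big(\frac d{\delta^2}\log\frac{4d^{3/4}R}{\delta}\Big)\tag{1}$$
random projections give $\|\widehat{\mathbf A}-\mathbf A\|_\infty\le\epsilon$ for any $L$. Here $\|\cdot\|_\infty$ is the largest absolute entry.

Sharper analyses of random Fourier features improve the logarithm in such bounds (Sriperumbudur & Szabó, 2015). Later positive features reduce the variance (Likhosherstov et al., 2022; Reid et al., 2023). Johnson–Lindenstrauss arguments give rank $O(\delta^{-2}\log L)$ (Alon et al., 2013; Udell & Townsend, 2019). All of these keep the Monte Carlo dependence $\epsilon^{-2}$. The polynomial method instead approximates the exponential by a polynomial of degree $k$ and uses $\binom{d+k}k$ monomials (Aggarwal & Alman, 2022; Alman & Song, 2023). It is better than (1) in low dimension and worse in high dimension.

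Lower bounds are available when the dimension is large enough to contain many nearly orthogonal tokens. Examples are the bound of Alon (2009) for perturbed identity matrices and the variance bound of Otsuka et al. (2026), whose Theorem 1 assumes $d\ge m$. They leave open whether either method is optimal in intermediate dimensions.

We show that in general **neither is**, and we identify the optimum. Our contributions are:

- a stronger uniform convergence theorem, with an efficient feature map (Theorem 1);
- a nearly matching lower bound **for all** $L,d,\beta,\epsilon$ (Theorem 2);
- a characterization of the entrywise rank of every positive semidefinite matrix (Theorem 3).

The closest work is that of Chen et al. (2026). They store low-degree moments of the keys exactly, compress the high-degree remainder with a coreset, and obtain nearly tight memory bounds for streaming attention. Our splitting follows the same plan. Their goal, as for other attention coresets (Liberty et al., 2026), is the output for given values, which does not require an entrywise approximation of $\mathbf A$.

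Other ingredients also have precedents. Kar & Karnick (2012) proposed treating the first two Taylor terms exactly. Han et al. (2022) built random features from Gegenbauer expansions. Gaining a factor $\sqrt m$ by randomly compressing high frequencies is classical in the theory of widths (Kashin, 1977; Gluskin, 1983). Our recursive sampler adapts the recursive sketching of Ahle et al. (2020) to spherical harmonics. Our lower bound refines the usual comparison of trace and Frobenius norm (Alon, 2009).

## 2 The HEART mechanism

Throughout, $d\ge2$, $\beta>0$ and $0<\epsilon<e^\beta$. Logarithms are natural, and $C$ denotes an absolute constant.

### 2.1 Preliminaries: the softmax kernel on the sphere

After dividing queries and keys by $R$, the entries of $\mathbf A$ are $\exp(\beta\,\mathbf x^\top\mathbf y)$ with $\|\mathbf x\|,\|\mathbf y\|\le1$. The maps
$$\mathbf x\mapsto\big(\mathbf x,\sqrt{1-\|\mathbf x\|^2},0\big),\qquad \mathbf y\mapsto\big(\mathbf y,0,\sqrt{1-\|\mathbf y\|^2}\big)\tag{2}$$
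produce unit vectors in $\mathbb R^{d+2}$ and preserve query–key inner products. We therefore describe the mechanism on a unit sphere $\mathcal S^{d-1}$.

We use standard facts about spherical harmonics (Atkinson & Han, 2012, Ch. 2). The harmonics of degree $\ell$ have dimension
$$n_0=1,\qquad n_\ell=n_\ell^{(d)}=\frac{(2\ell+d-2)(\ell+d-3)!}{\ell!\,(d-2)!}\quad(\ell\ge1).$$
Let $Y_{\ell,1},\dots,Y_{\ell,n_\ell}$ be a real basis, orthonormal for the uniform probability measure. Then $\sum_aY_{\ell,a}(\mathbf x)Y_{\ell,a}(\mathbf y)=n_\ell P_\ell(\mathbf x^\top\mathbf y)$, where $P_\ell=P^{(d)}_\ell$ is the Gegenbauer polynomial normalized by $P_\ell(1)=1$. It satisfies $|P_\ell|\le1$ on $[-1,1]$. The softmax kernel expands as
$$e^{\beta s}=\sum_{\ell\ge0}\lambda_\ell n_\ell P_\ell(s),\qquad
\lambda_\ell=\Gamma(\tfrac d2)\big(\tfrac2\beta\big)^{\frac d2-1}I_{\ell+\frac d2-1}(\beta)=\sum_{i\ge0}\frac{(\beta/2)^{\ell+2i}}{i!\,(d/2)_{\ell+i}}.\tag{3}$$
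Here $(\cdot)_j$ is the rising factorial and $I_\nu$ is the modified Bessel function. The eigenvalues $\lambda_\ell$ are positive and decrease with $\ell$ (DLMF, §10.37).

### 2.2 Where to split the spectrum

Define the dimension of the head, the trace of the tail, and the best total cost:
$$N_k=\sum_{\ell<k}n_\ell,\qquad T_k=\sum_{\ell\ge k}\lambda_\ell n_\ell,\qquad
\boxed{M_d=\min_{k\ge0}\Big\{N_k+\frac{T_k^2}{\epsilon^2}\Big\}.}\tag{4}$$
Since $N_0=0$ and $T_0=e^\beta$, we have $1\le M_d\le\delta^{-2}$.

The kernel $s^j$ is positive semidefinite, so it is a convex combination of $P_0,\dots,P_j$. Hence, in every dimension,
$$T_k\le\sum_{j\ge k}\frac{\beta^j}{j!}\le e^{e\beta-k}.\tag{5}$$
In particular, $T_\Lambda\le\epsilon/4$ for $\Lambda=\lceil e\beta+\log(4/\epsilon)\rceil$, and the minimum in (4) is attained at some $k\le\Lambda$.

For this $k$, HEART uses the feature map
$$\phi(\mathbf x)=\Big(\big(\sqrt{\lambda_\ell}\,Y_{\ell,a}(\mathbf x)\big)_{\ell<k,\ a\le n_\ell},\ \ \frac{\xi_1(\mathbf x)}{\sqrt n},\dots,\frac{\xi_n(\mathbf x)}{\sqrt n}\Big).\tag{6}$$
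The $\xi_r$ are independent copies of a random function $\xi$ whose covariance is the part of (3) with $k\le\ell<\Lambda$.

### 2.3 Random harmonics in polynomial time

A Gaussian combination of all these harmonics would have the right covariance, but it can have far more than $M_d$ terms. We now build a substitute with comparable moments that is cheap to evaluate.

For $i\ge3$, write points of $\mathcal S^{i-1}$ as $\mathbf u=(\sqrt{1-t^2}\,\mathbf u',t)$ and $\mathbf v=(\sqrt{1-s^2}\,\mathbf v',s)$, with $\mathbf u',\mathbf v'\in\mathcal S^{i-2}$. At the poles, fix these unit vectors arbitrarily. The Gegenbauer addition formula states that
$$P^{(i)}_\ell(\mathbf u^\top\mathbf v)=\sum_{j=0}^\ell c^{(i)}_{\ell j}(t)\,c^{(i)}_{\ell j}(s)\,P_j^{(i-1)}(\mathbf u'^\top\mathbf v').\tag{7}$$
Here $c^{(i)}_{\ell j}(t)$ is the multiple of $(1-t^2)^{j/2}P^{(i+2j)}_{\ell-j}(t)$ whose mean square, for uniform $\mathbf u$, is $n_j^{(i-1)}/n_\ell^{(i)}$. Taking $\mathbf u=\mathbf v$ gives $\sum_jc^{(i)}_{\ell j}(t)^2=1$.

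Fix an even integer $p\ge2$ and put $D=pd$. Draw independent $D\times D$ matrices $\mathbf G_{i,j}$ with i.i.d. $\mathcal N(0,1/D)$ entries, and independent vectors $\mathbf g_\ell\sim\mathcal N(0,\mathbf I_D)$. For $\ell<\Lambda$ define
$$\begin{aligned}
\mathbf z_\ell^{(2)}(\cos\vartheta,\sin\vartheta)&=(\cos\ell\vartheta,\sin\ell\vartheta,0,\dots,0)\in\mathbb R^D,\\
\mathbf z^{(i)}_\ell(\mathbf u)&=\sum_{j=0}^\ell c^{(i)}_{\ell j}(t)\,\mathbf G_{i,j}\,\mathbf z_j^{(i-1)}(\mathbf u')\qquad(3\le i\le d),\\
\xi(\mathbf x)&=\sum_{k\le\ell<\Lambda}\sqrt{\lambda_\ell n_\ell}\;\mathbf g_\ell^\top\mathbf z_\ell^{(d)}(\mathbf x).
\end{aligned}$$

**Lemma 1 (random harmonics with Gaussian-like moments).** *For all $\mathbf x,\mathbf y\in\mathcal S^{d-1}$ and integers $1\le q\le p$,*
$$\mathbb E[\xi(\mathbf x)\xi(\mathbf y)]=\sum_{k\le\ell<\Lambda}\lambda_\ell n_\ell P_\ell(\mathbf x^\top\mathbf y),\qquad \mathbb E[\xi(\mathbf x)^{2q}]\le q!\,(2eT_k)^q.$$
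*After input-independent preprocessing, evaluating $\xi(\mathbf x)$ takes $O(d\Lambda D(\Lambda+D))$ real arithmetic operations.*

## 3 Theoretical results

All proofs are in the Appendix. We start with the improvement of (1).

**Theorem 1 (uniform convergence with spectral splitting).** *Let $\zeta\in(0,1)$. With*
$$m\le C\Big(d\log\frac{2+\beta}\delta+\log\frac1\zeta\Big)M_{d+2}$$
*features, HEART applied to inputs rounded to a fixed net has the following property with probability at least $1-\zeta$. For all lengths $L$, and all queries and keys of norm at most $R$ simultaneously,*
$$\|\widehat{\mathbf A}-\mathbf A\|_\infty\le\epsilon.$$
*For any fixed $L$ queries and keys, $m\le C\log(2L/\zeta)\,M_{d+2}$ suffices, without rounding. If all norms equal $R$, then $M_{d+2}$ can be replaced by $M_d$. The features of one token are computed in time $m\cdot\mathrm{poly}(d,\Lambda,\log(1/\zeta))$, with $\log(L/\zeta)$ in place of $\log(1/\zeta)$ in the fixed-length case.*

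The choice $k=0$ in (4) already gives (1), up to a constant, for $\beta\ge1$. Bidirectional and causal attention are computed from these features exactly as in Performers.

The features can be negative. However, taking $\epsilon=\eta e^{-\beta}$ with $\eta<1$ makes every entry of $\widehat{\mathbf A}$ positive and correct within a factor $1\pm\eta$, which controls the renormalization.

The next result shows that $M_d$ is the right quantity. It applies to every feature map, including biased, asymmetric and data-dependent ones.

**Theorem 2 (optimality).** *For every $L$ there are $L$ queries and keys of norm $R$ such that every real matrix $\widehat{\mathbf A}$ with $\|\widehat{\mathbf A}-\mathbf A\|_\infty\le\epsilon$ satisfies*
$$\operatorname{rank}\widehat{\mathbf A}\ge\tfrac1{24}\min\{L,M_d\}.$$
*Moreover, $M_{d+2}\le3(1+2\Lambda/d)^4M_d$.*

For tokens of norm $R$, the worst-case rank is therefore $\min\{L,M_d\}$ **up to a factor $O(\log 2L)$, for all values of the parameters**. The same holds in the ball when $\beta+\log(1/\epsilon)=O(d)$ and $\epsilon\le1$. In general, the ball adds at most a power of $\Lambda=O(\beta+\log(2/\delta))$ to the gap.

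Let $m^*$ be the least rank that suffices at all lengths, for all queries and keys of norm at most $R$. The two theorems give its exact exponent in the following regimes.

**Corollary 1 (precision exponent).** *Fix $\gamma<1<\alpha$. Let $s=\log(1/\epsilon)\to\infty$, $d=s^{\alpha+o(1)}$ and $\beta=s^{\gamma+o(1)}$. Then*
$$m^*=\epsilon^{-\theta+o(1)},\qquad\theta=\frac{2(\alpha-1)}{\alpha+1-2\gamma}.$$

For the second regime, given $a>0$, put $x_0=(\sqrt{1+4a}-1)/2$ and
$$\begin{aligned}
H(x)&=(1+x)\log(1+x)-x\log x,\\
G(x)&=\sqrt{(x+\tfrac12)^2+a^2}-(x+\tfrac12)\operatorname{arsinh}\frac{x+\frac12}a-\tfrac12\log(ea).
\end{aligned}$$

**Corollary 2 (a phase transition).** *Let $d\to\infty$, $\beta/d\to a>0$ and $\log(1/\epsilon)/d\to u>-a$.*

1. *If $2(a+u)\le H(x_0)$, then $d^{-1}\log m^*\to2(a+u)$, which is the exponent of (1).*
2. *Otherwise $d^{-1}\log m^*\to H(x)<2(a+u)$, where $x>x_0$ is the unique solution of $H(x)+2G(x)=-2u$.*

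Finally, the principle of an exact head and a random tail is nearly optimal for each individual kernel matrix. Let $\mathbf B\in\mathbb R^{L\times L}$ be positive semidefinite and let $\mu$ be a probability vector. Put $\mathbf B_\mu=\operatorname{diag}(\mu)^{1/2}\,\mathbf B\operatorname{diag}(\mu)^{1/2}$. Let $\tau_m(\mu)$ be the sum of all but the $m$ largest eigenvalues of $\mathbf B_\mu$, and let $\tau_m=\max_\mu\tau_m(\mu)$. Write $e_m$ for the infimum of $\|\mathbf B-\widehat{\mathbf B}\|_\infty$ over matrices of rank at most $m$, and $\operatorname{rank}_\epsilon(\mathbf B)$ for the least rank achieving error at most $\epsilon$.

**Theorem 3 (entrywise rank of positive semidefinite matrices).** *For every $m\ge1$,*
$$e_m\ge\frac{\tau_m}{1+\sqrt m},\qquad e_{3m}\le C\,\tau_m\sqrt{\frac{\log2L}m}.$$
*For any $\epsilon>0$, let $m_\epsilon=\min\{m\ge0:\tau_m\le\epsilon(1+\sqrt m)\}$. Then*
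$$m_\epsilon\le\operatorname{rank}_\epsilon(\mathbf B)\le C\,m_\epsilon\log2L.$$

The approximation is obtained from a semidefinite program and a Gaussian matrix. It has rank $3m$ and comes within a factor $O(\sqrt{\log 2L})$ of the best rank-$m$ error. For comparison, the bicriteria algorithm of Woodruff & Yasuda (2023), which handles arbitrary matrices, loses a factor of order $\sqrt m$.

The logarithm in the rank bound cannot be removed in general. For small fixed $\epsilon$, the identity matrix has $m_\epsilon=O(1)$ and $\epsilon$-rank $\Omega(\log L)$ (Alon, 2009).

## 4 Comparison with earlier bounds

In Corollary 1, the bound (1) has exponent $2$. The polynomial method has exponent $\theta_{\rm poly}=(\alpha-1)/(1-\gamma)$. The optimal exponent satisfies
$$\frac1\theta=\frac12+\frac1{\theta_{\rm poly}},$$
so it is **strictly smaller than both** throughout this regime.

In Corollary 2, fixed $\epsilon$ corresponds to $u=0$. The transition is then at the unique positive solution of $2x_0(1+x_0)=H(x_0)$, which gives $a_c\approx0.313$. The table lists rounded values of $\lim d^{-1}\log m$. The polynomial method uses the optimal degree, approximately $1.509\,\beta$.

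| $a=\beta/d$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| Performer bound (1) | 0.50 | 1.00 | 2.00 | 4.00 |
| Polynomial method | 0.81 | 1.20 | 1.69 | 2.25 |
| **HEART and lower bound** | **0.50** | **0.95** | **1.53** | **2.16** |

In both corollaries, the cost per feature is polylogarithmic in $m^*$. The improved exponents therefore also describe the running time per token.

## 5 Conclusion

The number of features needed for uniform attention approximation is governed by $M_d$, and HEART attains it efficiently. This improves the Performer bound wherever a substantial improvement is possible.

A gap of order $d\log((2+\beta)/\delta)$ remains in the guarantee that covers all lengths at once, and a gap of order $\log L$ at a fixed length. The results are theoretical: the polynomial cost per feature is large, and we have run no experiments.

## Appendix: proofs of the theoretical results

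### A.1 Proof of Lemma 1

**Covariance.** We claim that $\mathbb E[\mathbf z_\ell^{(i)}(\mathbf u)^\top\mathbf z^{(i)}_\ell(\mathbf v)]=P_\ell^{(i)}(\mathbf u^\top\mathbf v)$. For $i=2$ this is the cosine subtraction formula. The matrices at level $i$ are independent of earlier levels, and $\mathbb E[\mathbf G_{i,j}^\top\mathbf G_{i,j'}]$ is $\mathbf I$ if $j=j'$ and $0$ otherwise. The induction step is therefore exactly (7). Averaging over the independent vectors $\mathbf g_\ell$ gives the covariance of $\xi$.

**Moments.** Conditionally on earlier levels, $\mathbf z^{(i)}_\ell(\mathbf u)$ is a centered isotropic Gaussian vector. Thus, in distribution,
$$\|\mathbf z_\ell^{(i)}(\mathbf u)\|^2=\chi\sum_jc^{(i)}_{\ell j}(t)^2\,\|\mathbf z_j^{(i-1)}(\mathbf u')\|^2,$$
where $\chi\sim\chi^2_D/D$ is independent of the sum. By the AM–GM inequality,
$$\mathbb E\chi^p=\prod_{j=0}^{p-1}\Big(1+\frac{2j}D\Big)\le\Big(1+\frac pD\Big)^p=\Big(1+\frac1d\Big)^p.$$
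The weights $c_{\ell j}^{(i)}(t)^2$ sum to one. By Minkowski's inequality and induction, the $L^p$ norm of $\|\mathbf z^{(d)}_\ell(\mathbf x)\|^2$ is at most $(1+1/d)^{d}\le e$.

Given all the matrices, $\xi(\mathbf x)$ is a centered Gaussian with variance $\sum_{k\le\ell<\Lambda}\lambda_\ell n_\ell\|\mathbf z_\ell^{(d)}(\mathbf x)\|^2$. This variance has $L^p$ norm at most $eT_k$. For $q\le p$ we obtain
$$\mathbb E\xi(\mathbf x)^{2q}\le(2q-1)!!\,(eT_k)^q\le q!\,(2eT_k)^q.$$

**Cost.** Each level needs $\Lambda$ matrix–vector products and $O(\Lambda^2)$ scaled vector additions. Its coefficients are computed in $O(\Lambda^2)$ operations by three-term recurrences. ∎

### A.2 A sampling lemma

**Lemma 2.** *Let $p\ge2$ be even and $n\ge p$. Let $\xi_1,\dots,\xi_n$ be independent copies of a random function $\xi$ with $\mathbb E\xi(\mathbf x)^{2q}\le q!(2eT)^q$ for all $\mathbf x$ and all integers $1\le q\le p$. Then, for each pair $\mathbf x,\mathbf y$,*
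$$\mathbb P\Big[\Big|\frac1n\sum_r\xi_r(\mathbf x)\xi_r(\mathbf y)-\mathbb E[\xi(\mathbf x)\xi(\mathbf y)]\Big|>120\,T\sqrt{p/n}\Big]\le e^{-p}.$$

*Proof.* Put $X_r=\xi_r(\mathbf x)\xi_r(\mathbf y)$. By Cauchy–Schwarz, $\mathbb E|X_r|^q\le q!(2eT)^q$ for $q\le p$.

Let $\sigma_r$ be independent uniform signs. Let $S$ be a sum of $n$ independent standard Laplace variables, each of which has $q$-th moment $q!$ for even $q$. The expansion of $\mathbb E(\sum_r\sigma_rX_r)^p$ has nonnegative coefficients and involves only even moments of order at most $p$. Symmetrization and termwise comparison give
$$\Big\|\sum_r(X_r-\mathbb EX_r)\Big\|_p\le2\Big\|\sum_r\sigma_rX_r\Big\|_p\le4eT\,\|S\|_p.$$
For $t=\frac12\sqrt{p/n}\le\frac12$ we have
$$\mathbb ES^p\le p!\,t^{-p}\,\mathbb E\cosh(tS)=p!\,t^{-p}(1-t^2)^{-n}\le(p/t)^pe^{p/2}.$$
Hence $\|S\|_p\le4\sqrt{pn}$, and the error of the average has $L^p$ norm at most $16eT\sqrt{p/n}$. Markov's inequality and $16e^2<120$ complete the proof. ∎

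### A.3 Proof of Theorem 1

We prove the result on $\mathcal S^{d-1}$ with $M_d$. The result for the ball follows by applying it in dimension $d+2$ after (2).

**A finite set of pairs.** Consider at most $J$ pairs of unit vectors. Let $p$ be the least even integer with $p\ge\max\{2,\log(J/\zeta)\}$. Let $k$ attain (4), and put
$$n=\big\lceil p\max\{1,(480\,T_k/\epsilon)^2\}\big\rceil.$$
In (6), the degrees below $k$ are reproduced exactly. The degrees $\ell\ge\Lambda$ contribute at most $T_\Lambda\le\epsilon/4$. By Lemmas 1 and 2 and a union bound, the remaining degrees are estimated within $\epsilon/4$ for all $J$ pairs, with probability at least $1-\zeta$.

The total error is thus at most $\epsilon/2$. Since $M_d\ge1$, the number of features is $N_k+n\le CpM_d$. Taking $J=L^2$ proves the fixed-length statement.

**The whole sphere.** Let $\eta=\delta/(4(1+\beta))$. Round a unit vector to the nearest point of $(\eta/\sqrt d)\mathbb Z^d$ and normalize the result. This moves it by at most $\eta$. The lattice cubes around the points that occur have disjoint interiors and lie in the ball of radius $2$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most $(9/\eta)^d$ rounded vectors.

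Rounding both arguments changes the kernel by at most $2\eta\beta e^\beta\le\epsilon/2$. The uniform statement follows from the finite case with $J=(9/\eta)^{2d}$.

**Cost.** Lemma 1 covers the random coordinates. For the exact coordinates, use the standard product basis underlying (7). Each basis function is a constant times one sine or cosine and $d-2$ factors $c_{\ell j}^{(i)}$. All $N_k$ of them are evaluated in $O(d\Lambda^2+dN_k)$ operations. ∎

### A.4 Proof of Theorem 3

**Lower bound.** Let $\widehat{\mathbf B}$ have rank at most $m$ and put $\rho=\|\mathbf B-\widehat{\mathbf B}\|_\infty$. Fix $\mu$, define $\widehat{\mathbf B}_\mu$ in the same way as $\mathbf B_\mu$, and let $\mathbf E=\mathbf B_\mu-\widehat{\mathbf B}_\mu$. Then $|\operatorname{tr}\mathbf E|\le\rho$ and $\|\mathbf E\|_F\le\rho$.

Let $\Pi$ be the orthogonal projection onto the column space of $\widehat{\mathbf B}_\mu$. Since $(\mathbf I-\Pi)\widehat{\mathbf B}_\mu=0$, Ky Fan's principle and Cauchy–Schwarz give
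$$\tau_m(\mu)\le\operatorname{tr}\big((\mathbf I-\Pi)\mathbf B_\mu\big)=\operatorname{tr}\mathbf E-\operatorname{tr}(\Pi\mathbf E)\le(1+\sqrt m)\,\rho.\tag{8}$$
This proves both lower bounds.

**Choosing the head.** Write $\mathbf B_{ij}=\mathbf b_i^\top\mathbf b_j$ with $\mathbf b_i\in\mathbb R^L$. The matrices $\mathbf B_\mu$ and $\sum_i\mu_i\mathbf b_i\mathbf b_i^\top$ have the same eigenvalues. Let $\mathcal P=\{\mathbf P:0\preceq\mathbf P\preceq\mathbf I,\ \operatorname{tr}\mathbf P\le m\}$. Ky Fan's principle and the minimax theorem for bilinear functions on compact convex sets give
$$\tau_m=\max_\mu\min_{\mathbf P\in\mathcal P}\sum_i\mu_i\,\mathbf b_i^\top(\mathbf I-\mathbf P)\mathbf b_i=\min_{\mathbf P\in\mathcal P}\max_i\ \mathbf b_i^\top(\mathbf I-\mathbf P)\mathbf b_i.$$
The last expression is a semidefinite program. Take a minimizer $\mathbf P$, and let $\Pi$ project onto its eigenvectors with eigenvalue at least $1/2$. Then $\operatorname{rank}\Pi\le2m$ and $\mathbf I-\Pi\preceq2(\mathbf I-\mathbf P)$. With $\mathbf r_i=(\mathbf I-\Pi)\mathbf b_i$, we get
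$$\mathbf B_{ij}=\mathbf b_i^\top\Pi\,\mathbf b_j+\mathbf r_i^\top\mathbf r_j,\qquad\|\mathbf r_i\|^2\le2\tau_m.$$

**Sampling the tail.** For a standard Gaussian vector $\mathbf g$, the function $\xi(i)=\mathbf g^\top\mathbf r_i$ satisfies the hypothesis of Lemma 2 with $T=2\tau_m$. Take $p=2\lceil\log2L\rceil$. For any $n\ge p$ we obtain, with probability at least $3/4$, a matrix of rank at most $2m+n$ and error at most $240\,\tau_m\sqrt{p/n}$.

If $m\ge p$, take $n=m$. If $m<p$, omit the tail, which costs at most $2\tau_m\le2\tau_m\sqrt{p/m}$. This proves the bound on $e_{3m}$.

For the rank bound, let $m=m_\epsilon$. If $m=0$, then $\|\mathbf B\|_\infty=\tau_0\le\epsilon$ and the zero matrix suffices. Otherwise $\tau_m\le2\epsilon\sqrt m$, and $n=480^2pm$ gives error at most $\epsilon$. ∎

### A.5 Proof of Theorem 2

**The rank bound.** Let $m$ be the largest integer strictly below $\min\{L,M_d\}/24$. We find tokens for which no matrix of rank at most $m$ has error at most $\epsilon$. Queries will equal keys. If $m=0$, any such tokens work, because the diagonal entries are $e^\beta>\epsilon$. Assume $m\ge1$.

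For $h>0$ put $S(h)=\sum_\ell n_\ell\min(\lambda_\ell,h)$. The ratio $S(h)/h$ is continuous. It tends to $\infty$ as $h\to0$ and to $0$ as $h\to\infty$. Choose $h$ so that $S:=S(h)=8mh$.

Draw $\mathbf x_1,\dots,\mathbf x_L$ independently and uniformly from $\mathcal S^{d-1}$, and define
$$\mathbf A_{ij}=e^{\beta\mathbf x_i^\top\mathbf x_j},\qquad\mathbf F_{ij}=\sum_\ell\min(\lambda_\ell,h)\,n_\ell P_\ell(\mathbf x_i^\top\mathbf x_j).$$
Then $\mathbf A\succeq\mathbf F\succeq0$ and $\mathbf F_{ii}=S$. For $i\ne j$, orthonormality of the harmonics gives
$$\mathbb E\,\mathbf F_{ij}^2=\sum_\ell n_\ell\min(\lambda_\ell,h)^2\le hS=\frac{S^2}{8m}.$$
Since $L\ge8m$, we have $\mathbb E\|\mathbf F\|_F^2\le LS^2+L^2S^2/(8m)\le L^2S^2/(4m)$. Fix points for which $\|\mathbf F\|_F\le LS/(2\sqrt m)$. Every orthogonal projection $\Pi$ of rank at most $m$ then satisfies
$$\operatorname{tr}\big((\mathbf I-\Pi)\mathbf A\big)\ge\operatorname{tr}\big((\mathbf I-\Pi)\mathbf F\big)\ge LS-\sqrt m\,\|\mathbf F\|_F\ge LS/2.$$
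Thus $\tau_m(\mu)\ge S/2$ for $\mathbf B=\mathbf A$ and uniform $\mu$.

Suppose that an approximation of rank at most $m$ and error at most $\epsilon$ exists. Then (8) gives $S\le4\epsilon\sqrt m$. Let $k$ be the first index with $\lambda_k\le h$. Because the eigenvalues decrease, $S=hN_k+T_k$. It follows that $N_k\le8m$ and $T_k\le4\epsilon\sqrt m$. Hence $M_d\le24m$, contradicting the choice of $m$.

**Changing the dimension.** Use primes for quantities in dimension $d+2$. The series in (3) shows that $\lambda'_\ell\le\lambda_\ell$. We have $n_0'=n_0$, and for $\ell\ge1$,
$$\frac{n'_\ell}{n_\ell}=\frac{(2\ell+d)(\ell+d-1)(\ell+d-2)}{(2\ell+d-2)\,d(d-1)}\le\Big(1+\frac{2\ell}d\Big)^2.$$
Put $\kappa=(1+2\Lambda/d)^2$ and let $k\le\Lambda$ attain $M_d$. Then $N'_k\le\kappa N_k$, and (5) gives $T'_k\le\kappa T_k+\epsilon/4$. Therefore $M_{d+2}\le2\kappa^2M_d+1/8\le3\kappa^2M_d$. ∎

### A.6 Proofs of Corollaries 1 and 2

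Theorems 1 and 2 give
$$\tfrac1{24}M_d\le m^*\le Cd\log\Big(\frac{2+\beta}\delta\Big)\Big(1+\frac{2\Lambda}d\Big)^4M_d.$$
In both regimes the extra factors do not affect the exponent, so it suffices to evaluate $M_d$. Since $N_k$ increases and $T_k$ decreases, every $k$ satisfies
$$\min\{N_k,T_k^2/\epsilon^2\}\le M_d\le N_k+T_k^2/\epsilon^2.\tag{9}$$
We choose $k$ so that the two terms have the same exponent.

*Proof of Corollary 1.* Take $k=\lceil xs/\log s\rceil$ with $x>0$ fixed. Then $\beta=o(k)$ and $k=o(d)$. The formula for $n_\ell$ gives
$$\log N_k=k\log(d/k)+O(k+\log d)=(\alpha-1)xs+o(s).$$
We have $n_k\ge(d-1)^k/k!$, and the first term of the series in (3) gives $\lambda_k\ge(\beta/(d+2k))^k$. Together with (5), this yields, for large $s$,
$$\Big(\frac{d-1}{d+2k}\Big)^k\frac{\beta^k}{k!}\le T_k\le\frac{2\beta^k}{k!}.$$
Hence $\log T_k=-(1-\gamma)xs+o(s)$. For $x=2/(\alpha+1-2\gamma)$, both terms in (9) equal $e^{\theta s+o(s)}$. ∎

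*Proof of Corollary 2.* Debye's expansion (DLMF, 10.41.3) states that, as $\nu\to\infty$ and uniformly in $\beta>0$,
$$I_\nu(\beta)=(1+o(1))\,\frac{\exp\big(\sqrt{\nu^2+\beta^2}-\nu\operatorname{arsinh}(\nu/\beta)\big)}{\sqrt{2\pi}\,(\nu^2+\beta^2)^{1/4}}.$$
With Stirling's formula, it gives, uniformly for bounded $\ell/d$,
$$\log n_\ell=d\,H(\ell/d)+o(d),\qquad\log\lambda_\ell=d\,G(\ell/d)+o(d).$$

Put $W=H+G$. Its derivative
$$W'(x)=\log(1+1/x)-\operatorname{arsinh}\frac{x+\frac12}a$$
decreases strictly to $-\infty$. It vanishes when $x(1+x)=a$, that is, at $x_0$. At this point $\sqrt{(x_0+\frac12)^2+a^2}=a+\frac12$ and $H(x_0)=(x_0+\frac12)\log(1+1/x_0)+\frac12\log a$. Substitution gives $W(x_0)=a$.

Take $k=\lceil xd\rceil$ with $x>0$ fixed. By (5), degrees above a sufficiently large multiple of $d$ contribute negligibly to $T_k$. The remaining sum has $O(d)$ terms, so
$$\log N_k=d\,H(x)+o(d),\qquad\log T_k=d\,W(\max\{x,x_0\})+o(d).$$
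The function $H$ increases strictly from $0$ to $\infty$. The function $2u+2W(\max\{x,x_0\})$ equals $2(a+u)>0$ up to $x_0$ and decreases strictly afterwards. The two functions therefore cross exactly once, and by (9) their common value is $\lim d^{-1}\log M_d$.

If $2(a+u)\le H(x_0)$, this value is $2(a+u)$. Otherwise the crossing is at some $x>x_0$, where $H(x)=2u+2W(x)<2(a+u)$. The equality $H(x)=2u+2W(x)$ is equivalent to $H(x)+2G(x)=-2u$. ∎
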